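# Uniqueness in robust linear clustering: the trimmed k hyperplanes of a normal distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** Robust linear clustering fits $k$ affine subspaces to a distribution after discarding the proportion $\alpha$ that fits worst. Its consistency theorem assumes that the population problem has only one solution. For elliptical distributions this was known only when $k=1$. We treat hyperplanes and nondegenerate normal distributions, for every $k\ge2$, every $\alpha\in[0,1)$ and every dimension $p\ge 2$.

If the ratio of the two smallest eigenvalues is at least an absolute constant times $1+\log\min\{k,1/\alpha\}$, the solution is unique. Its hyperplanes are orthogonal to the last principal axis and pass through the univariate trimmed $k$-means. This order cannot be lowered. Below a smaller constant multiple, no solution consists of parallel hyperplanes. When $\min\{k,1/\alpha\}$ is large, uniqueness itself fails at some ratio of this order, even with distinct eigenvalues. Thus, with positive trimming, one eigenvalue gap serves for all $k$, and without trimming none does. The absolute constants are not computed.

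*Keywords:* Uniqueness, Trimming, Affine Subspaces, Principal Components, Principal Points, Trimmed k-means.

## 1. Introduction

The hyperplane of closest fit to a distribution passes through the mean and is orthogonal to the last principal axis (Pearson 1901). Linear clustering asks for $k$ subspaces instead of one, and charges each point its squared distance to the nearest of them (Bradley and Mangasarian 2000, Van Aelst et al. 2006). García-Escudero et al. (2009) made this method robust with the impartial trimming used in trimmed $k$-means (Cuesta-Albertos et al. 1997). They proved that solutions exist, and that sample solutions are consistent provided that the population solution is unique.

For $k=1$, uniqueness holds at unimodal elliptical distributions as soon as the retained eigenvalues exceed the discarded ones (Croux et al. 2017). García-Escudero et al. (2009, Section 3) left the extension to $k>1$ open. As far as we know, it has remained open even for normal distributions.

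Neighbouring problems are better understood. Optimal quantizers of univariate log-concave densities are unique (Fleischer 1964, Trushkin 1982). Principal points of an elliptical distribution span a principal subspace (Tarpey et al. 1995). Lerman and Zhang (2011) and Liu et al. (2026) study the recovery of subspaces planted in a mixture.

Two recent geometric results point in opposite directions for our problem. Bakaev and Polyanskii (2026) proved that planks of given total width cover the most of a ball when they form one central plank, which favours parallel hyperplanes. Kunisky (2026) conjectured that, among hyperplanes through the mean of a spherical normal distribution, an equally spaced fan fits best. Without trimming, such a fan can beat every parallel family (Section 4.1).

We determine, up to absolute constants, the eigenvalue ratio beyond which a normal distribution has a unique set of trimmed $k$ hyperplanes, and we identify that set. The ratio does not depend on the dimension. For $\alpha>0$ it stays bounded as $k$ grows.

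This uniformity in $k$ is the main difficulty. When $k$ is large, very small tilts already make hyperplanes cross, so a local expansion around the parallel family is not enough. We regard the hyperplanes as points moving on the last principal axis, and show that their crossings force a proportional number of unusually short gaps. Under the eigenvalue condition, the resulting loss exceeds what tilting can gain.

## 2. Population problem

Let $X$ have an absolutely continuous distribution $P$ on $\mathbb R^p$, and let $\alpha\in[0,1)$. For a set $H$ of $k$ affine subspaces, let $d(x,H)$ be the distance from $x$ to their union. The trimmed variation around $H$ is

$$V_\alpha(H)=\inf_{A:\,P(A)=1-\alpha}\frac1{1-\alpha}\int_A d(x,H)^2\,dP(x).$$

A *solution* is a minimizer of $V_\alpha$ over sets of $k$ subspaces of a given dimension. Except in Section 4.2, the subspaces are hyperplanes. For every $r>0$,

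$$(1-\alpha)V_\alpha(H)\ \ge\ E\min\{d(X,H),r\}^2-\alpha r^2, \tag{1}$$

with equality when $P(d(X,H)>r)=\alpha$. When $\alpha=0$ we allow $r=\infty$ and read $\alpha r^2$ as $0$. Write

$$L=L(k,\alpha)=1+\log\min\{k,1/\alpha\}.$$

For $p=1$ the solutions are the trimmed $k$-means. The uniqueness in the next statement is classical when $\alpha=0$.

**Proposition 1.** *For $k\ge2$ and $\alpha\in[0,1)$, the distribution $N(0,1)$ has a unique set of $\alpha$-trimmed $k$-means $y_1<\dots<y_k$. This set is symmetric about $0$, and $(1+y_k)^2/L$ lies between two positive absolute constants.*

Now let $P=N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Let $e_p$ be a unit eigenvector for $\lambda_p$, and let $H^*$ consist of the hyperplanes

$$h_i^*=\{x:\langle x-\mu,e_p\rangle=\sqrt{\lambda_p}\,y_i\},\qquad i=1,\dots,k.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $p\ge2$, $k\ge2$ and $\alpha\in[0,1)$, the condition*

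$$\lambda_{p-1}/\lambda_p\ \ge\ C\,L(k,\alpha) \tag{2}$$

*implies that $H^*$ is the unique solution for $N(\mu,\Sigma)$.*

The order of (2) is optimal, both for the form of the solution and for its uniqueness.

**Theorem 2.** *There are absolute constants $c>0$ and $L_0$ such that the following holds for all $p\ge2$, $k\ge2$ and $\alpha\in[0,1)$.*

*(a) If $\lambda_{p-1}/\lambda_p\le cL$, no solution for $N(\mu,\Sigma)$ consists of parallel hyperplanes.*

*(b) If $L\ge L_0$, some normal distribution on $\mathbb R^p$ with distinct eigenvalues and $\lambda_{p-1}/\lambda_p\ge cL$ has at least two solutions.*

**Remark 1.** The proof of Theorem 1 also covers $X+W$, where $X$ is normal and satisfies (2), and $W$ is any independent random vector orthogonal to $e_p$. So the distribution along the linear structure only needs a sufficiently wide normal component.

All proofs are in the appendix.

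## 3. Sample problem and consistency

Let $H_n$ be a sample solution based on $n$ independent observations from $P$, of which $[n(1-\alpha)]$ are retained. Let $V^n_{k,\alpha}$ be its sample trimmed variation.

Theorem 2 of García-Escudero et al. (2009) applies when $P$ is absolutely continuous, $\alpha\in(0,1)$, and the population solution $H_0$ is unique. It states that $H_n\to H_0$ and $V^n_{k,\alpha}\to V_\alpha(H_0)$ in probability. Theorem 1 supplies the uniqueness.

**Corollary 1.** *Let $\alpha\in(0,1)$, and let $P$ be a nondegenerate normal distribution with $\lambda_{p-1}/\lambda_p\ge C(1+\log(1/\alpha))$. Then, for every fixed $k\ge2$, $H_n\to H^*$ and $V^n_{k,\alpha}\to V_\alpha(H^*)$ in probability.*

Thus, however many hyperplanes are fitted to a single, sufficiently flat normal group, in the limit they cut it into parallel layers and recover its orientation. By Theorem 2(a), the untrimmed population solution loses this property at every nondegenerate normal distribution once $k$ is large.

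## 4. Examples

These examples show what happens when a hypothesis of Theorem 1 is dropped.

### 4.1. A small eigenvalue gap

Let $\Sigma=I$, $k=3$ and $\alpha=0$. The best parallel hyperplanes have variation $0.190$ (Max 1960). Now take three hyperplanes that meet at angles of $60^\circ$ along a subspace of codimension two through the mean. This is the case $k=3$ of Kunisky's fan, and its variation is $1-3\sqrt3/(2\pi)=0.173$. By continuity, parallel families also lose for nearby $\Sigma$ with distinct eigenvalues.

### 4.2. Subspaces of lower dimension

Fit $k\ge2$ subspaces of dimension $d\le p-2$ to a centred normal distribution with $\lambda_{d+1}=\dots=\lambda_p=1$. Then uniqueness fails for all large $\lambda_d$.

To see this, let $F$ be the span of the first $d$ principal axes. A unique solution would be invariant under the connected group of rotations of $F^\perp$, and hence so would each of its members. An invariant $d$-dimensional affine subspace either equals $F$ or contains a translate of $F^\perp$.

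The distance from $X$ to a subspace of the second kind tends to infinity in probability as $\lambda_d\to\infty$, uniformly over such subspaces. By (1), invariant families therefore have variation at least $V_\alpha(\{F\})-o(1)$. But $k$ translates of $F$ achieve a strictly smaller value that does not depend on $\lambda_d$.

So hyperplanes are the only case in which a large ratio $\lambda_d/\lambda_{d+1}$ can by itself give uniqueness.

### 4.3. Other elliptical distributions

Let $k=2$, $\alpha=0$ and $X=SZ$. Here $Z\sim N(0,\Sigma)$, and $S>0$ is independent of $Z$ with $(ES)^2<(2/\pi)ES^2<\infty$. Let $Y$ be the last principal component of $X$, and let $U$ be the first one, rescaled to have the same variance as $Y$.

A unique solution orthogonal to the last axis would be symmetric. Its variation would then be at least

$$EY^2-(E|Y|)^2>(1-4/\pi^2)EY^2.$$

The hyperplanes $Y=\pm(2/\pi)U$ have variation at most $E(|Y|-2|U|/\pi)^2=(1-4/\pi^2)EY^2$. The conclusion of Theorem 1 therefore fails for this distribution, whatever the eigenvalues.

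## 5. Discussion

For normal distributions and hyperplanes, the uniqueness theorem for $k=1$ extends to all $k$ once a strict eigenvalue gap is replaced by a ratio of order $L(k,\alpha)$. The logarithm comes from the tails. A transversal hyperplane gains a comparable amount from each unit of length of the last axis that the parallel family occupies, and that family occupies a length of order $\sqrt L$ when $L$ is large. Trimming bounds this length, so it stabilizes the solution even when there are no outliers.

We have not determined the exact threshold, and the constant $C$ given by the proof would be too large for practical use. In particular, we do not know whether $\lambda_{p-1}>\lambda_p$ alone suffices at usual trimming levels such as $\alpha=0.25$. The solutions below the threshold are not identified here.

## 6. Appendix: Proofs

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ when also $b\lesssim a$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The standard normal density is $\varphi$, and $Q(x)=\int_x^\infty\varphi$. Always $k\ge2$.

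### 6.1. Proof of Proposition 1

Fix $r\in(0,\infty]$. For a finite list $x$ of real numbers, with repetitions allowed, put

$$D(x)=\int\min\{d(y,x),r\}^2\varphi(y)\,dy,$$

and let $D_n$ be the minimum over lists of $n$ points. A minimizer $y_1<\dots<y_k$ exists, because $D$ is lower semicontinuous on $[-\infty,\infty]^k$ and adding a new real point strictly lowers it.

Put $T_0=T_k=r$, and $T_i=\min\{r,(y_{i+1}-y_i)/2\}$ for $1\le i<k$. Stationarity gives

$$\int_{-T_{i-1}}^{T_i}u\,\varphi(y_i+u)\,du=0. \tag{3}$$

Hence $T_i-T_{i-1}$ has the sign of $y_i$. If $T_i=r$ for some $1\le i<k$, then $y_i\ge0$. This gives $y_{i+1}>0$ and $T_{i+1}>r$, which is impossible. Thus $T_i=(y_{i+1}-y_i)/2<r$ for $1\le i<k$.

For $x_1\le\dots\le x_k$, $1\le i<k$ and every real $y$,

$$1_{(x_i,x_{i+1})}(y)\min\{d(y,x),r\}^2\ \ge\ \min\{(y-x_i)_+,T_i\}^2+\min\{(x_{i+1}-y)_+,T_i\}^2-T_i^2. \tag{4}$$

Equality holds when $x=(y_1,\dots,y_k)$. Integrate against $\varphi$, sum over $i$, and add the contributions of the two unbounded intervals. This gives

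$$D(x)-D_k=\sum_{i=1}^k\{\Psi_i(x_i)-\Psi_i(y_i)\}+\sum_{i=1}^{k-1}\Gamma_i, \tag{5}$$

where $\Gamma_i\ge0$ is the integrated difference between the two sides of (4), and

$$\Psi_i(b)=\int\big[\min\{(y-b)_+,T_i\}^2+\min\{(b-y)_+,T_{i-1}\}^2\big]\varphi(y)\,dy.$$

By (3),

$$\Psi_i'(y_i+\delta)=2e^{-y_i\delta-\delta^2/2}\int_{-T_{i-1}}^{T_i}u(1-e^{-\delta u})\varphi(y_i+u)\,du, \tag{6}$$

which has the sign of $\delta$. The minimizer is therefore unique, and hence symmetric. In particular $T_{k-i}=T_i$, and $T_i$ increases for $i\ge k/2$.

The mass at distance more than $r$ from the minimizer is $2Q(y_k+r)$. Since $y_k\le kr$ and the minimizer is unique, this mass is continuous in $r$. It tends to $1$ as $r\to0$ and to $0$ as $r\to\infty$.

From now on, $r$ is chosen so that $2Q(y_k+r)=\alpha$, with $r=\infty$ if $\alpha=0$. By (1), the $y_i$ are the unique $\alpha$-trimmed $k$-means. The last assertion of Proposition 1 is part (d) of the next lemma. ∎

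Put $z_i=y_i+T_i$ for $1\le i<k$, and

$$s=1+y_k,\qquad \omega=\max_{1\le i<k}\varphi(z_i)T_i^3,\qquad \tau(y)=(\omega/\varphi(y))^{1/3},\qquad \tau_i=\tau(y_i).$$

Part (a) below is a nonasymptotic form of the spacing rule of Panter and Dite (1951). The convexity used in (b) is standard; see Aggarwal et al. (1994).

**Lemma 1.**

*(a) For $1\le i<k$, $T_i\le\min\{1,3/s\}$ and $\tau\asymp T_i$ on $[y_i,y_{i+1}]$. Also $\tau_k\asymp\min\{r,1/s\}$.*

*(b) $D_n\ge D_k+\omega(k-n)/5$ for $n\le k$, and $D_n\ge D_k-8\omega(n-k)$ for $n\ge k$.*

*(c) There is an absolute constant $M_0>1$ such that, for $1\le i,l<k$, the inequality $T_i>M_0T_l$ implies $|i-l|\ge\min\{i,k-i\}$.*

*(d) $s^2\asymp L$.*

*Proof.* (a) By symmetry take $i\ge k/2$, so that $z_i\ge0$. By (3), the cell $[z_i,y_{i+1}+T_{i+1}]$ has centroid $z_i+T_i$. The mean excess of a standard normal variable over $z_i$ is at most $\min\{1,1/z_i\}$, so the same bound holds for $T_i$. Hence $T_i\le T_{k-1}\le\min\{1,3/s\}$.

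The density on this cell is at most $\varphi(z_i)$, so the cell has mass at most $2T_i\varphi(z_i)$. Deleting $y_{i+1}$ and assigning its cell to $y_i$ therefore costs at most $8\varphi(z_i)T_i^3$.

Inserting a point at $z_l$, before or after this deletion, gains at least $T_l^2/2$ on $\{|y-z_l|\le T_l/4\}$. The total gain is at least $\varphi(z_l)T_l^3/5$. Optimality now gives $\varphi(z_i)T_i^3\ge\omega/40$. Since $\varphi$ varies by a bounded factor on $[y_i,y_{i+1}]$, we get $\tau\asymp T_i$ there.

The last cell has mass $\gtrsim\varphi(z_{k-1})\min\{r,1/s\}$. Comparing this with the upper bound on its mass gives $T_{k-1}\gtrsim\min\{r,1/s\}$. The reverse inequality was shown above.

(b) The deletion and the insertion show that $D_{k-1}-D_k\le8\omega$ and $D_k-D_{k+1}\ge\omega/5$. It is enough to prove that $D_n$ is convex in $n$.

Given lists $a$ and $b$ of $n-1$ and $n+1$ points, consider the functions $1+\#\{j:a_j\le y\}$ and $\#\{j:b_j\le y\}$. The jumps of their maximum and of their minimum define two lists of $n$ points. Every interval $(y-u,y+u]$ meets at least as many of the two new lists as of the two old ones. Convexity follows from

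$$D(x)=\int\!\!\int_0^r2u\,1\{x\text{ misses }(y-u,y+u]\}\,du\,\varphi(y)\,dy.$$

(c) By (a), each half of each gap $[y_i,y_{i+1}]$ contributes $\asymp1$ to $\int dy/\tau$. Also, for $b\ge0$,

$$\int_b^{b+1/(1+b)}\frac{dy}{\tau}\ \asymp\ \int_b^\infty\frac{dy}{\tau}\ \asymp\ \frac1{(1+b)\tau(b)}. \tag{7}$$

By symmetry we may assume $k/2\le l<i$. If $M_0$ is large, then $z_i\ge z_l+1/(1+z_l)$. So (7) gives

$$i-l\ \gtrsim\ \frac1{(1+z_l)T_l}\ \ge\ \frac{M_0}{(1+z_i)T_i}\ \gtrsim\ M_0(k-i).$$

(d) From $\alpha\le2Q(y_k)$ we get $y_k^2\le2\log(1/\alpha)$. Moreover $k\asymp\int_{-y_k}^{y_k}dy/\tau\lesssim\omega^{-1/3}$. If $y_k\ge1$, then $k\asymp\omega^{-1/3}\gtrsim\varphi(y_k)^{-1/3}$. Hence $s^2\lesssim L$.

Conversely, if $r\le1/s$, then $\alpha\ge2Q(s)$, so $\log(1/\alpha)\lesssim s^2$. If $r>1/s$, then $\omega\asymp\varphi(y_k)/s^3$, so $\log k\lesssim s^2$. ∎

### 6.2. Two lemmas

Let $\varepsilon=1/(2M_0)$. For a list $x$ of $k$ points with ordered values $x_{(1)}\le\dots\le x_{(k)}$, call the $i$th gap *short* if $x_{(i+1)}-x_{(i)}<\varepsilon T_i$. Put

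$$\operatorname{err}(x)=\sum_{i=1}^k\min\Big\{\frac{(x_{(i)}-y_i)^2}{s^2},1\Big\}+\#\{\text{short gaps}\}.$$

The first lemma says that the univariate solution is stable, uniformly in $k$ and $r$, even if the loss is capped near the local spacing.

**Lemma 2.** *There is a function $t:\mathbb R\to(0,r]$, with $t(y)\ge\min\{r,\min_i|y-y_i|\}$, such that the functional*

$$\widetilde D(x)=\int\min\{d(y,x),t(y)\}^2\varphi(y)\,dy$$

*has the following properties.*

*(a) $\int t^3\varphi\lesssim\omega s$, and $\int_{\{|y-b|\le2t(y)\}}t^2\varphi\lesssim\omega$ for every real $b$. In particular, deleting one point raises $\widetilde D$ by at most $C\omega$.*

*(b) $\widetilde D(x)-D_k\ge\omega(k-n)/5$ if $x$ has $n\le k$ points.*

*(c) $\widetilde D(x)-D_k\gtrsim\omega\operatorname{err}(x)$ if $x$ has $k$ points.*

*Proof.* If $y_i$ is the optimal point nearest to $y$, put

$$t(y)=\min\{r,\ |y-y_i|+K\tau_i\}.$$

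The absolute constant $K$ is fixed in the proof of (b), which we give first.

(b) Call $i$ *vacant* if $d(y_i,x)>K\tau_i$ and $K\tau_i<r$. Let $v$ be the number of vacant indices, and form $x'$ by adding the vacant $y_i$ to $x$. By the triangle inequality,

$$\min\{d(y,x'),r\}\le\min\{d(y,x),t(y)\}\qquad\text{for all }y.$$

If $i$ is vacant and $|y-y_i|\le c\tau_i$, the left side is at most $\tau_i$ and the right side is at least $(K-1)\tau_i$. For small $c$ these intervals are disjoint, and they have mass $\gtrsim\tau_i\varphi(y_i)$. So we can fix $K$ such that $\widetilde D(x)\ge D(x')+9\omega v$. Lemma 1(b), applied to $n+v$ points, then gives

$$\widetilde D(x)-D_k\ \ge\ \omega(k-n+v)/5. \tag{8}$$

(a) On $[-y_k,y_k]$ we have $t\lesssim\tau\lesssim1/s$, so $t^3\varphi\lesssim\omega$. Within this interval, the set $\{|y-b|\le2t(y)\}$ has diameter $\lesssim1/s$. Therefore $\tau$ varies by a bounded factor on it, its length is $\lesssim\tau$, and it contributes $\lesssim\tau^3\varphi=\omega$.

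For $|y|>y_k$ there are two cases. If $r\le1/s$, then $t\le r\lesssim\tau_k$, and both bounds follow from $\tau_k^3\varphi(y_k)=\omega$. If $r>1/s$, then $t\le|y|-y_k+C/s$ and $\omega\asymp\varphi(y_k)/s^3$. In that case the tail integrals of $t^2\varphi$ and $t^3\varphi$ are both $\lesssim\omega$.

The same two cases show that $t\lesssim\tau$ on all of $\mathbb R$, which is used below.

(c) *Step 1.* We show that every list $x_1\le\dots\le x_k$, with $\delta_i=x_i-y_i$, satisfies

$$\sum_i\min\{\delta_i^2,1\}+\#\{i:x_{i+1}-x_i\le T_i/2\}\ \lesssim\ (D(x)-D_k)/\omega. \tag{9}$$

Call $i$ *remote* if $y_i\delta_i\ge0$ and $|\delta_i|>M/(1+|y_i|)$, where $M$ is a large absolute constant.

If $i$ is not remote, (6) gives $\Psi_i(x_i)-\Psi_i(y_i)\gtrsim\omega\min\{\delta_i^2,1\}$. Suppose in addition that $|\delta_i|\le1$ and $x_{i+1}-x_i\le T_i/2$. The two sides of (4) then differ by at least $7T_i^2/16$ on $\{|y-x_i|\le T_i/4\}$. Since $\varphi(x_i)\gtrsim\varphi(y_i)$, we get $\Gamma_i\gtrsim\omega$. In view of (5), it remains to count the remote indices.

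By symmetry, consider those with $\delta_i>0$, and let $i$ be the smallest one. Put

$$m=k-i+1,\qquad h=1/(1+y_i),\qquad b=y_i+Mh/3.$$

Delete the $m$ points $x_i,\dots,x_k$, all of which exceed $y_i+Mh$. We have $t(y)\le|y-y_i|+Ch$ for all $y$. So, for large $M$, the deletion changes the integrand of $\widetilde D$ only on $(b,\infty)$. Also $\varphi(b)/\varphi(y_i)\le e^{-cM}$. Let $C_1$ be a large absolute constant, chosen before $M$.

- If $r\le C_1\tau_i$, the deletion raises $\widetilde D$ by at most $2mr^3\varphi(b)\lesssim e^{-cM}m\omega$.
- If $r>C_1\tau_i$, then $m\gtrsim h/\tau_i$. When $y_k\ge y_i+h$, this follows from (7). Otherwise $\tau_i\asymp\tau_k\asymp\min\{r,1/s\}$, which for large $C_1$ forces $\tau_i\asymp1/s\asymp h$, and $m\ge1$ suffices. Using $t\lesssim\tau$ and (7), the deletion raises $\widetilde D$ by at most
$$C\omega\int_b^\infty\frac{dy}\tau\ \lesssim\ \frac{\omega h}{\tau(b)}\ \lesssim\ e^{-cM/3}m\omega.$$

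Fix $M$ so that the increase is at most $m\omega/10$ in both cases. Part (b) and $\widetilde D\le D$ then give $m\le10(D(x)-D_k)/\omega$. This proves (9).

*Step 2.* Let $x$ have $k$ points, and put $e=(\widetilde D(x)-D_k)/\omega$. Form $x'$ as in (b). It has $k+v$ points, and $v\le5e$ by (8).

For each $i$, mark a point of $x'$ nearest to $y_i$. Delete $v$ unmarked points to obtain a list $x''$ of $k$ points. No index is vacant for $x''$, so

$$D(x'')=\widetilde D(x'')\le\widetilde D(x)+C\omega v.$$

Hence the left side of (9) for $x''$ is $\lesssim e$.

The lists $x$ and $x''$ differ by the replacement of at most $v$ points. For $v<i\le k-v$ we thus have $x''_{(i-v)}\le x_{(i)}\le x''_{(i+v)}$, and so

$$|x_{(i)}-y_i|\le|x''_{(i-v)}-y_{i-v}|+|x''_{(i+v)}-y_{i+v}|+(y_{i+v}-y_{i-v}).$$

The last terms sum to at most $4vs$. Therefore the sum in $\operatorname{err}(x)$ is $\lesssim e$.

Apart from at most $3v$ exceptions, the $i$th gap of $x$ is also a gap of $x''$, with an index $l$ such that $|l-i|\le v$. If moreover $\min\{i,k-i\}>v$, Lemma 1(c) gives $\varepsilon T_i\le T_l/2$. So (9) for $x''$ shows that $x$ has $\lesssim e$ short gaps. ∎

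The second lemma says that points which oscillate with large amplitudes cannot stay close to the optimal configuration, even by exchanging places. Its proof uses a stopping-time argument of Calderón–Zygmund type.

**Lemma 3.** *Let $R\ge s$, and let $x_j(\theta)=a_j+A_j\cos(\theta-\theta_j)$ with $0\le A_j\le R$ for $j=1,\dots,k$. Then*

$$\sum_jA_j^2\ \lesssim\ R^2\int_0^{2\pi}\operatorname{err}(x(\theta))\,d\theta.$$

*Proof.* Regard $\theta$ as a point of the circle. Break ties by label, let $\rho_j(\theta)$ be the rank of $x_j(\theta)$, and put $J_i(\theta)=\{j:\rho_j(\theta)\le i\}$.

The function $\sum_{j\in J_i}x_j$ is a minimum of finitely many sinusoids. Its derivative has finitely many jumps, all downward. Let $\nu_i$ be the measure that records their sizes. Between jumps, the second derivative is $-\sum_{j\in J_i}(x_j-a_j)$. By periodicity,

$$\int_0^{2\pi}\sum_{j\in J_i}(x_j-a_j)\,d\theta=-\|\nu_i\|,$$

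where $\|\nu_i\|$ is the total mass and $\nu_k=0$. Summation by parts gives, for any constants $b_j$,

$$\pi\sum_jA_j^2=\int_0^{2\pi}\sum_j(x_j-a_j)(x_j-b_j-y_{\rho_j})\,d\theta+2\sum_{i<k}T_i\|\nu_i\|. \tag{10}$$

Take $b_j=a_j$ if $|a_j|>3R$, and $b_j=0$ otherwise. In both cases

$$|x_j-b_j-y_{\rho_j}|\le5R\min\{|x_j-y_{\rho_j}|/s,\,1\}.$$

The integral in (10) is thus at most $\frac\pi2\sum_jA_j^2+CR^2\int\operatorname{err}$. It remains to bound the last sum in (10).

By symmetry consider $k/2\le i<k$. Call $i$ *crowded* at $\theta$ if

$$x_{(m)}-x_{(i)}<\tfrac\varepsilon2(m-i)T_i\qquad\text{for some }m>i.$$

In that case at least half of the gaps $i,\dots,m-1$ are short, because $T_l\ge T_i$ for $l\ge i$. Selecting disjoint blocks of this kind from left to right shows that the number of crowded indices is at most twice the number of short gaps.

Let $B_i$ be the open set of times at which $i$ is crowded. It is now enough to prove

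$$T_i\|\nu_i\|\lesssim R^2|B_i|. \tag{11}$$

A jump requires $x_{(i)}=x_{(i+1)}$, so $\nu_i$ is carried by $B_i$.

Suppose first that $B_i$ is not the whole circle, and let $I$ be a component of it with initial point $\theta_0$. Each $x_j$, and also $x_{(i)}$, is $R$-Lipschitz. So if $\theta\in I$ and $j\in J_i(\theta)\setminus J_i(\theta_0)$, then

$$x_j(\theta_0)-x_{(i)}(\theta_0)\le2R|I|.$$

Since $i$ is not crowded at $\theta_0$, there are at most $q=4R|I|/(\varepsilon T_i)$ such labels $j$. Hence, between its kinks in $I$, the function

$$g(\theta)=\sum_{j\in J_i(\theta_0)}x_j(\theta)-\sum_{j\in J_i(\theta)}x_j(\theta)$$

is a signed sum of at most $2q$ of the sinusoids. Thus $|g'|,|g''|\le2qR$ between kinks. The jumps of $g'$ are given by $\nu_i$, so $\nu_i(I)\lesssim qR$. Summing over the components proves (11).

If $B_i$ is the whole circle, use the same function $g$ with any $\theta_0$ and with $q=k-i$. Then (11) follows from $(k-i)T_i\le y_k\le R$. ∎

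### 6.3. Proof of Theorem 1

Normalize so that $\mu=0$ and $\lambda_p=1$, and put $\kappa^2=\lambda_{p-1}$. In principal coordinates,

$$X=(\kappa G+W,\,Y),$$

where $G\sim N(0,I_{p-1})$, $Y\sim N(0,1)$ and $W$ are independent. Since (1) is an equality for $H^*$, it is enough to prove

$$E\min\{d(X,H),r\}^2\ge D_k,\quad\text{with equality only for }H=H^*. \tag{12}$$

Conditioning on $W$ translates $H$ in a direction that leaves $H^*$ invariant. We may therefore take $W=0$.

If the $j$th hyperplane is not parallel to the last axis, its distance from $X$ has the form

$$|Y-x_j(G)|/m_j,\qquad x_j(G)=a_j+\langle\beta_j,G\rangle,\qquad m_j^2=1+|\beta_j|^2/\kappa^2.$$

Let $K_1\ge1$ be an absolute constant to be chosen, and assume $\kappa\ge K_1s$. Call a hyperplane *mild* if it has this form with $|\beta_j|\le K_1s$, and *steep* otherwise. Let $N$ be the number of steep hyperplanes, and let $x(G)$ list the $x_j(G)$ of the mild ones. Put

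$$B=\sum_{\text{mild}}|\beta_j|^2,\qquad \mathcal E=E\widetilde D(x(G))-D_k.$$

*What tilting can gain.* Replace $r$ by the smaller cap $t(Y)$. Given $Y$, the signed distance to a steep hyperplane is normal with standard deviation at least $K_1s/\sqrt2$. Removing that hyperplane therefore raises the expected capped loss by at most

$$C\,E\,t(Y)^3/(K_1s)\lesssim\omega/K_1.$$

For a mild hyperplane, $m_j<2$. Replacing $m_j$ by $1$ raises the capped loss by at most

$$(m_j^2-1)\,t(Y)^2\,1\{|Y-x_j(G)|\le2t(Y)\}.$$

By Lemma 2(a), we obtain

$$E\min\{d(X,H),r\}^2-D_k\ \ge\ \mathcal E-C\omega N/K_1-C\omega B/\kappa^2. \tag{13}$$

*What tilting must lose.* Lemma 2(b) gives $\omega N\le5\mathcal E$.

To bound $B$, let $G'$ be an independent copy of $G$, and put $G_\theta=G\cos\theta+G'\sin\theta$. Each $G_\theta$ has the law of $G$. For mild $j$, the function $\theta\mapsto x_j(G_\theta)$ is a sinusoid, and its squared amplitude $A_j^2$ has the law of $|\beta_j|^2\chi^2_2$.

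Put $R=K_2s$, where $K_2\ge K_1$. Delete the sinusoids with $A_j>R$, and add copies of the constant $0$ until there are $k$ functions. By Lemma 2(a), this raises $\widetilde D$ by at most $C\omega\,\#\{j:A_j>R\}$. Lemmas 3 and 2(c) then yield

$$\sum_{\text{mild}}A_j^2\ \le\ \frac{CR^2}{\omega}\int_0^{2\pi}\big\{\widetilde D(x(G_\theta))-D_k\big\}\,d\theta+C\sum_{\text{mild}}A_j^2\,1\{A_j>R\},$$

where $C$ does not depend on $K_1$ or $K_2$. Taking expectations,

$$2B\ \le\ CK_2^2s^2\mathcal E/\omega+CB\,E\big[\chi_2^2\,1\{\chi_2^2>K_2^2/K_1^2\}\big].$$

Fix $K_2/K_1$ so large that the last term is at most $B$. Then $\omega B\le CK_2^2s^2\mathcal E$.

*Conclusion.* The right side of (13) is now at least

$$\mathcal E\big(1-C/K_1-CK_2^2s^2/\kappa^2\big).$$

Choose $K_1$ large, and then require $\kappa/s$ to exceed a large absolute constant, so that this expression is at least $\mathcal E/2\ge0$. By Lemma 1(d), the requirement follows from (2) with a suitable constant.

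Equality in (12) forces $\mathcal E=0$, and hence $N=0$ and $B=0$. Lemma 2(c) then shows that the $a_j$ are the $y_i$, so $H=H^*$. ∎

### 6.4. Proof of Theorem 2

Keep the normalization of Section 6.3.

(a) A parallel family with unit normal $n$ has variation at least $(n^\top\Sigma n)V_\alpha(H^*)\ge V_\alpha(H^*)$. So it is enough to improve on $H^*$.

Let $U\sim N(0,\kappa^2)$ be the $(p-1)$th principal component. Keep the retained set $A=\{|Y|\le y_k+r\}$, and replace $h_k^*$ by the hyperplane $\{U=0\}$. As in the proof of Lemma 1(a), deleting $h_k^*$ raises $\int_Ad(x,H)^2dP$ by at most $8\omega$.

Put $d_0(y)=\min_i|y-y_i|$. On $[-y_k,y_k]$ we have $d_0\le1\le\kappa$. The new hyperplane therefore gains at least

$$E\big[(d_0(Y)^2-U^2)_+\,1\{|Y|\le y_k\}\big]\ \gtrsim\ \frac1\kappa\int_{-y_k}^{y_k}d_0^3\,\varphi\ \asymp\ \frac{\omega y_k}{\kappa}.$$

If $1\le\kappa^2\le cL$ and $c$ is small enough, Lemma 1(d) shows that this gain exceeds $8\omega$.

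(b) Fix a diagonal matrix $\Sigma_0$ of order $p-1$ with distinct diagonal entries, the smallest equal to $1$. Let $P_\kappa$ be the law of $(\kappa\Sigma_0^{1/2}G,Y)$, and put

$$\kappa_*=\sup\{\kappa\ge1:H^*\text{ is not a solution for }P_\kappa\}.$$

For large $L$, part (a) and Theorem 1 give $1<cL\le\kappa_*^2\le CL$. For fixed $H$, the variation is continuous in $\kappa$, so $H^*$ is a solution for $P_{\kappa_*}$. Suppose that it is the only one.

Choose $\kappa_n\to\kappa_*$ and families $H_n$ that are strictly better than $H^*$ for $P_{\kappa_n}$. Along a subsequence, each hyperplane converges or escapes to infinity. The left side of (1) is the supremum of the right side over all finite radii, so the variation is lower semicontinuous under this convergence. The limiting family is therefore at least as good as $H^*$ for $P_{\kappa_*}$.

If the limit had fewer than $k$ distinct members, every completion of it would be a solution. Uniqueness thus forces $H_n\to H^*$.

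Write the distances to the members of $H_n$ as $|Y-a_j-\langle\beta_j,G\rangle|/m_j$, suppressing $n$. Then $a_j\to y_j$, $\beta_j\to0$ and $m_j^2-1\le|\beta_j|^2/\kappa_n^2$.

Fix a centred ball $\mathcal B$ with $E[G_1^2\,1\{G\in\mathcal B\}]\ge1/2$. For large $n$ and $G\in\mathcal B$, the points $x_j(G)=a_j+\langle\beta_j,G\rangle$ are in increasing order and lie within $1/s$ of the corresponding $y_j$. By (5) and (6),

$$E\,D(x(G))-D_k\ \gtrsim\ \omega\sum_j|\beta_j|^2.$$

With $f=d(X,H_n)$, the factors $m_j$ reduce the expected loss by at most

$$\sum_j(m_j^2-1)\,E\big[f^2\,1\{f<r,\ \text{the }j\text{th hyperplane is nearest}\}\big].$$

The $j$th expectation converges to $\int_{-T_{j-1}}^{T_j}u^2\varphi(y_j+u)\,du$, which is $\lesssim\omega$ by Lemma 2(a). For large $n$ we conclude that

$$E\min\{f,r\}^2-D_k\ \ge\ (c-C/\kappa_n^2)\,\omega\sum_j|\beta_j|^2.$$

The right side is nonnegative once $L$ exceeds an absolute constant $L_0$. By (1), this contradicts the choice of $H_n$. ∎

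## References

Aggarwal, A., Schieber, B. and Tokuyama, T. (1994). Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.*, 12, 263–280.

Bakaev, E. and Polyanskii, A. (2026). Optimal partial plank coverings. arXiv:2607.27483.

Bradley, P. S. and Mangasarian, O. L. (2000). k-plane clustering. *J. Global Optim.*, 16, 23–32.

Croux, C., García-Escudero, L. A., Gordaliza, A., Ruwet, C. and San Martín, R. (2017). Robust principal component analysis based on trimming around affine subspaces. *Statist. Sinica*, 27, 1437–1459.

Cuesta-Albertos, J. A., Gordaliza, A. and Matrán, C. (1997). Trimmed k-means: an attempt to robustify quantizers. *Ann. Statist.*, 25, 553–576.

Fleischer, P. E. (1964). Sufficient conditions for achieving minimum distortion in a quantizer. *IEEE Int. Conv. Rec.*, 104–111.

García-Escudero, L. A., Gordaliza, A., San Martín, R., Van Aelst, S. and Zamar, R. (2009). Robust linear clustering. *J. R. Statist. Soc. B*, 71, 301–318.

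Kunisky, D. (2026). A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture. arXiv:2605.02023.

Lerman, G. and Zhang, T. (2011). Robust recovery of multiple subspaces by geometric $l_p$ minimization. *Ann. Statist.*, 39, 2686–2715.

Liu, H., Wang, P. and Balzano, L. (2026). A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.

Max, J. (1960). Quantizing for minimum distortion. *IRE Trans. Inform. Theory*, 6, 7–12.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE*, 39, 44–48.

Pearson, K. (1901). On lines and planes of closest fit to systems of points in space. *Phil. Mag.*, 2, 559–572.

Tarpey, T., Li, L. and Flury, B. D. (1995). Principal points and self-consistent points of elliptical distributions. *Ann. Statist.*, 23, 103–112.

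Trushkin, A. V. (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory*, 28, 187–198.

Van Aelst, S., Wang, X., Zamar, R. H. and Zhu, R. (2006). Linear grouping using orthogonal regression. *Comput. Statist. Data Anal.*, 50, 1287–1312.
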